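\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bT}{\boldsymbol{T}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bxi}{\boldsymbol{\xi}}

\title{Principal Ellipsoid Analysis without VC Theory:\\ Uniform concentration \& consistency from one random ellipsoid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Principal Ellipsoid Analysis (PEA) is a non-linear counterpart of PCA and $k$-means that is easy to state and to compute. Its statistical guarantees, due to Paul, Chakraborty, Li and Dunson, were derived from Vapnik-Chervonenkis (VC) theory. This article proves them from first principles. If the empirical and population risks differ noticeably at some ellipsoid, then they also differ, with a probability that is easy to bound below, at a single ellipsoid drawn at random. At that ellipsoid the tail bound for one bounded average applies. No shatter coefficient, symmetrization or covering number is needed. We obtain the uniform concentration bound, the excess risk bound, strong consistency and the clustering extension, with smaller constants and no additional assumptions.
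\end{abstract}
{\bf Keywords:} Ellipsoid Fitting, Clustering, Uniform Concentration, Strong Consistency.

\section{Introduction}
Many methods of unsupervised learning summarize a sample by the geometric object that minimizes an average loss. PCA fits a subspace and $k$-means fits a finite set. Curved alternatives include spheres \citep{li2017,luo2022}, the axis-parallel ellipsoids of Principal Ellipsoid Analysis (PEA) \citep{paul2020}, and general ellipsoids \citep{melikechi2023}. In each case one would like the fitted object to approach its population counterpart, and the main task is to compare empirical and population risks over all candidates at once.

For PEA with $n$ bounded observations in $\Real^p$, the central theorem of \citet{paul2020} states that the largest gap between the two risks exceeds $\epsilon$ with probability at most
\begin{equation}\label{source}
16\Big(\frac{ne}{2p+1}\Big)^{2p+1}\exp\Big\{-\frac{n\epsilon^2}{32D^2}\Big\},
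\qquad\text{provided } n>4p+2 \text{ and } n\epsilon^2\ge2.
\end{equation}
Here $D$ is the largest value of the loss. An excess risk bound and strong consistency follow. Their proof passes to level sets of the loss and lifts these to half-spaces in $\Real^{2p}$. It then invokes the VC dimension of half-spaces, the Sauer-Shelah lemma and the VC inequality, which itself rests on symmetrization \citep{vc1971,devroye1996}.

Other routes to uniform convergence are well developed for $k$-means and its relatives. They include uniform laws of large numbers \citep{pollard1981}, moment-based deviation bounds \citep{telgarsky2013}, Rademacher contraction \citep{maurer2016}, chaining \citep{paul2021} and PAC-Bayesian bounds \citep{appert2021}. The shortest route to \eqref{source} that we know among existing methods is the textbook argument for Lipschitz losses \citep{cucker2002,shalev2009}, although we have not seen it written out for PEA. One proves a continuity estimate, constructs a net, bounds its size by a packing argument and takes a union bound. The count needs some care, since simply subdividing a cube around the ball of centers costs a factor $p^{p/2}$ that is absent from \eqref{source}.

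The proof given here keeps the continuity estimate and replaces the net, its count and the union bound by one application of Fubini's theorem. It uses the fact that shrinking a convex set in $\Real^d$ by a factor $\delta$ towards any of its points retains a fraction $\delta^d$ of the volume. This device is borrowed from the analysis of universal portfolios by \citet{blum1999}; see also \citet{hazan2007}. The closest statistical use that we know is by \citet{lee2024}, who combine it with a PAC-Bayesian change of measure to build confidence sequences for generalized linear models. We apply it directly to the event of a large deviation, and observe that the variation of the PEA loss over a shrunken copy is controlled by $D$ alone. This yields \eqref{source}, with $2$ in place of $16$, in under a page.

Section \ref{motiv} shows the idea in one dimension, and Section \ref{pea} recalls the PEA objective. The main theorem and its consequences are in Section \ref{theo}. Section \ref{clust} treats clustering, and Section \ref{con} concludes. Theorems 1--5 are numbered to match the statements of \citet{paul2020} that they imply.

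\section{Motivating Example}\label{motiv}
Take data in $[-2,2]$ and fit a one-dimensional ellipsoid of radius $1$ with center $\mu\in[-3,3]$, so that the loss is $(|x-\mu|-1)^2$. Counting level sets is already a little delicate. For $\mu=0$, the loss exceeds $1/4$ on
\[
[-2,-\tfrac32)\cup(-\tfrac12,\tfrac12)\cup(\tfrac32,2],
\]
which is the union of an interior and an exterior of an interval. The count in the proof of Theorem 2 of \citet{paul2020} treats each level set as one or the other, and so needs an adjustment.

Now ignore level sets, and let $Z(\mu)$ be the empirical risk minus the population risk. The loss is $8$-Lipschitz in $\mu$, so $Z$ is $16$-Lipschitz. If $|Z|>\epsilon$ somewhere, then $|Z|>\epsilon/2$ on a subinterval of length $\epsilon/32$. An independent uniform point $T\in[-3,3]$ falls in that subinterval with probability $\epsilon/192$. Hence
\[
\frac{\epsilon}{192}\,P\Big(\sup_\mu|Z(\mu)|>\epsilon\Big)\le P\big(|Z(T)|>\epsilon/2\big).
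\]
Given $T$, the variable $Z(T)$ is an ordinary centered average, so the right side is exponentially small in $n$. The general proof is the same, with a shrunken copy of the parameter set in place of the subinterval.

\section{Principal Ellipsoid Analysis}\label{pea}
Fix $0<\lambda\le\Lambda$ and put $\cC=[\lambda,\Lambda]^p$. An axis-parallel ellipsoid is described by $\bth=(\bmu,\bw)\in\Real^p\times\cC$, where $\bmu$ is its center and $\bw$ lists the reciprocals of its semi-axes. With $\circ$ denoting the coordinatewise product, the loss and the risk under a probability measure $Q$ are
\[
\phi_{\bth}(\bx)=\big(\|\bw\circ(\bx-\bmu)\|_2-1\big)^2,
\qquad \Phi(\bth,Q)=\int\phi_{\bth}\,dQ .
\]
Let $\bX_1,\bX_2,\dots$ be independent with common law $\sP$, and let $\Pn$ be the empirical measure of the first $n$. The PEA estimate $\bth_n$ is any global minimizer of $\Phi(\cdot,\Pn)$ over $\Real^p\times\cC$, and $\bth_0$ denotes a global minimizer of $\Phi(\cdot,\sP)$. (If a sample minimizer is not chosen measurably, probabilities involving it are read as outer probabilities.)

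\section{Theoretical Analysis}\label{theo}
\subsection{A Short Exposition on Two Elementary Facts}
The first fact is a weak form of the inequality of \citet{hoeffding1963}. If $Y_1,\dots,Y_n$ are independent with mean zero and $|Y_i|\le D$, then for $a>0$,
\begin{equation}\label{hoeff}
P\Big(\Big|\frac1n\sum_{i=1}^nY_i\Big|>a\Big)\le2\exp\Big\{-\frac{na^2}{2D^2}\Big\}.
\end{equation}
Indeed, $e^{sy}$ lies below its chord on $[-D,D]$, so $Ee^{sY_i}\le\cosh(sD)\le e^{s^2D^2/2}$. Markov's inequality bounds each tail by $\exp\{n(s^2D^2/2-sa)\}$ for $s>0$, and we take $s=a/D^2$.

For the second fact, let $\bT$ be uniform on a compact convex set $\Theta\subset\Real^d$, with respect to Lebesgue measure on its affine hull. For $\bth\in\Theta$ and $0<\delta\le1$,
\begin{equation}\label{vol}
P\big(\bT\in(1-\delta)\bth+\delta\Theta\big)=\delta^{\dim\Theta}\ge\delta^d,
\end{equation}
because $(1-\delta)\bth+\delta\Theta$ is a translate of $\delta\Theta$ and is contained in $\Theta$.

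\subsection{Large Sample Properties of PEA}
Write $B(r)$ for the closed Euclidean ball of radius $r$ about the origin. The assumptions are those of \citet{paul2020}.
\begin{itemize}
\item[A1] $\sP$ is supported in $B(M)$ for some $M>0$.
\item[A2] To each $\epsilon>0$ corresponds an $\eta>0$ such that $\Phi(\bth,\sP)>\Phi(\bth_0,\sP)+\eta$ whenever $\|\bth-\bth_0\|_2>\epsilon$.
\end{itemize}
Under A1 we discard a null set and take every $\bX_i$ to lie in $B(M)$. Theorem \ref{loc} confines the minimizers to a compact set. Its short proof is in Appendix \ref{appA}.

\begin{thm}\label{loc}
For every probability measure $Q$ on $B(M)$, the risk $\Phi(\cdot,Q)$ attains its minimum over $\Real^p\times\cC$, and every minimizer has its center in $B(M+1/\lambda)$.
\end{thm}

Fix any $K\ge1/\lambda$. This covers the value $K=\lambda^{-1}\sqrt{(M-1)^2+1}+1$ used by \citet{paul2020}. Define
\[
\Theta=B(M+K)\times\cC,\qquad D=\sup_{\bx\in B(M),\,\bth\in\Theta}\phi_{\bth}(\bx),
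\]
\[
Z_n(\bth)=\Phi(\bth,\Pn)-\Phi(\bth,\sP),\qquad \Delta_n=\sup_{\bth\in\Theta}|Z_n(\bth)|.
\]
The function $Z_n$ is jointly continuous in $\bth$ and the sample, so $\Delta_n$ is measurable. Also $\Delta_n\le D$. The main theorem follows; it is in fact valid for every $K\ge0$.

\begin{thm}\label{main}
Assume A1. For all $n\ge1$ and $0<\epsilon\le D$,
\begin{equation}\label{sharp}
P(\Delta_n>\epsilon)\le2\Big(\frac{48D}{\epsilon}\Big)^{2p}\exp\Big\{-\frac{n\epsilon^2}{8D^2}\Big\}.
\end{equation}
Consequently, for all $n\ge2p+1$ and $\epsilon>0$,
\begin{equation}\label{vcform}
P(\Delta_n>\epsilon)\le2\Big(\frac{ne}{2p+1}\Big)^{2p+1}\exp\Big\{-\frac{n\epsilon^2}{32D^2}\Big\}.
\end{equation}
\end{thm}

\begin{proof}
\emph{Step 1: the loss varies little on a shrunken copy of $\Theta$.}
Put $R=\Lambda(2M+K)$. For $\bx\in B(M)$ and $\bth\in\Theta$, the norm $r=\|\bw\circ(\bx-\bmu)\|_2$ lies in $[0,R]$. Both endpoints occur: $0$ when $\bx=\bmu$, and $R$ when all $w_l=\Lambda$ and $\bx,\bmu$ are opposite vectors of maximal length. Hence $D\ge1$ and $R\le1+\sqrt D\le2\sqrt D$.

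Let $0<\delta\le1$, let $\bth'=(\bmu',\bw')\in(1-\delta)\bth+\delta\Theta$, and put $r'=\|\bw'\circ(\bx-\bmu')\|_2$. Since $\|\bw'-\bw\|_\infty\le\delta\Lambda$ and $\|\bmu'-\bmu\|_2\le2\delta(M+K)$,
\[
|r'-r|\le\|(\bw'-\bw)\circ(\bx-\bmu)\|_2+\|\bw'\circ(\bmu-\bmu')\|_2\le\delta R+2\delta R\le6\delta\sqrt D.
\]
Both $|r-1|$ and $|r'-1|$ are at most $\sqrt D$, so
\begin{equation}\label{osc}
|\phi_{\bth'}(\bx)-\phi_{\bth}(\bx)|=|r'-r|\,|(r'-1)+(r-1)|\le12\delta D.
\end{equation}

\emph{Step 2: test one random ellipsoid.}
Take $\delta=\epsilon/(48D)$, and let $\bT$ be uniform on $\Theta$ and independent of the sample. Fix a sample with $\Delta_n>\epsilon$, so that $|Z_n(\bth)|>\epsilon$ for some $\bth\in\Theta$. By \eqref{osc}, we have $|Z_n|>\epsilon-24\delta D=\epsilon/2$ throughout $(1-\delta)\bth+\delta\Theta$. By \eqref{vol}, $\bT$ falls in this set with probability at least $\delta^{2p}$. Therefore
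\[
\delta^{2p}\,P(\Delta_n>\epsilon)\;\le\;P\big(|Z_n(\bT)|>\epsilon/2\big)\;\le\;2\exp\Big\{-\frac{n\epsilon^2}{8D^2}\Big\}.
\]
The left inequality comes from conditioning on the sample. The right one comes from conditioning on $\bT$ and applying \eqref{hoeff} to $Y_i=\phi_{\bT}(\bX_i)-\Phi(\bT,\sP)$. This proves \eqref{sharp}.

\emph{Step 3: rewrite the bound.}
Put $m=2p+1\le n$ and $t=\epsilon/D$. If $t>1$, the left side of \eqref{vcform} is zero. If $nt^2\le32m$, the right side is at least $2e^me^{-m}>1$. In the remaining case,
\[
\frac{48}{t}\le\frac{48}{t^2}<\frac{48n}{32m}<\frac{ne}{m},
\]
so \eqref{sharp} implies \eqref{vcform}.
\end{proof}

The two consequences are deduced in the standard way, as in \citet{paul2020}.

\begin{thm}\label{excess}
Assume A1. For all $n\ge2p+1$ and $\epsilon>0$,
\[
P\big(|\Phi(\bth_n,\sP)-\Phi(\bth_0,\sP)|>\epsilon\big)\le2\Big(\frac{ne}{2p+1}\Big)^{2p+1}\exp\Big\{-\frac{n\epsilon^2}{128D^2}\Big\}.
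\]
\end{thm}
\begin{proof}
Theorem \ref{loc} gives $\bth_n,\bth_0\in\Theta$. Since $\Phi(\bth_n,\Pn)\le\Phi(\bth_0,\Pn)$,
\begin{equation}\label{erm}
0\le\Phi(\bth_n,\sP)-\Phi(\bth_0,\sP)\le Z_n(\bth_0)-Z_n(\bth_n)\le2\Delta_n.
\end{equation}
Apply \eqref{vcform} with $\epsilon/2$.
\end{proof}

\begin{thm}\label{cons}
If A1 holds, then $\Phi(\bth_n,\sP)\to\Phi(\bth_0,\sP)$ almost surely. If A2 also holds, then $\bth_n\to\bth_0$ almost surely.
\end{thm}
\begin{proof}
For each $\epsilon>0$ the bound \eqref{vcform} is summable in $n$, so $\Delta_n\to0$ almost surely by the Borel-Cantelli lemma. The first claim now follows from \eqref{erm}. On the same event, for every $\epsilon>0$ the excess risk is eventually below the $\eta$ supplied by A2, which forces $\|\bth_n-\bth_0\|_2\le\epsilon$.
\end{proof}

\section{Extension to Clustering}\label{clust}
PEA clustering fits a list $\bxi=(\bth^{(1)},\dots,\bth^{(k)})\in(\Real^p\times\cC)^k$ of ellipsoids and charges each point the smallest of its $k$ losses:
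\[
\psi_{\bxi}(\bx)=\min_{1\le j\le k}\phi_{\bth^{(j)}}(\bx),\qquad\Psi(\bxi,Q)=\int\psi_{\bxi}\,dQ.
\]
Let $\operatorname{dist}(\bxi,\bxi')$ be the squared Euclidean distance between two lists, minimized over relabelings. Write $\bxi_n$ and $\bxi_0$ for any global minimizers of $\Psi(\cdot,\Pn)$ and $\Psi(\cdot,\sP)$. The identifiability condition becomes the following.
\begin{itemize}
\item[B2] To each $\epsilon>0$ corresponds an $\eta>0$ such that $\Psi(\bxi,\sP)>\Psi(\bxi_0,\sP)+\eta$ whenever $\operatorname{dist}(\bxi,\bxi_0)>\epsilon$.
\end{itemize}

\begin{thm}\label{cl}
Assume A1. The minimizers $\bxi_n$ and $\bxi_0$ exist, and for all $n\ge2p+1$ and $\epsilon>0$,
\begin{align}
P\Big(\sup_{\bxi\in\Theta^k}|\Psi(\bxi,\Pn)-\Psi(\bxi,\sP)|>\epsilon\Big)&\le2\Big(\frac{ne}{2p+1}\Big)^{k(2p+1)}\exp\Big\{-\frac{n\epsilon^2}{32D^2}\Big\},\label{cl1}\\
P\big(|\Psi(\bxi_n,\sP)-\Psi(\bxi_0,\sP)|>\epsilon\big)&\le2\Big(\frac{ne}{2p+1}\Big)^{k(2p+1)}\exp\Big\{-\frac{n\epsilon^2}{128D^2}\Big\}.\label{cl2}
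\end{align}
If B2 also holds, then $\operatorname{dist}(\bxi_n,\bxi_0)\to0$ almost surely.
\end{thm}
The corresponding bounds of \citet{paul2020} have leading constant $8\times2^k$. The proof, in Appendix \ref{appB}, runs the same argument on $\Theta^k$.

\section{Conclusion}\label{con}
The concentration and consistency theorems for PEA follow from one continuity estimate and the tail bound for one average, evaluated at a randomly chosen ellipsoid. The probabilistic step uses only that the parameter set is compact and convex and that the loss is bounded and satisfies \eqref{osc}. It therefore applies to other families of surfaces whenever an estimate of that form is available. Unlike VC theory, it relies on continuity of the loss, and it does not remove the logarithmic factor in the rate, as chaining does for related methods \citep{paul2021}.

\begin{thebibliography}{99}
\bibitem[Appert and Catoni(2021)]{appert2021}
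Appert, G. and Catoni, O. (2021). New bounds for $k$-means and information $k$-means. arXiv:2101.05728.

\bibitem[Blum and Kalai(1999)]{blum1999}
Blum, A. and Kalai, A. (1999). Universal portfolios with and without transaction costs. \emph{Machine Learning}, 35:193--205.

\bibitem[Cucker and Smale(2002)]{cucker2002}
Cucker, F. and Smale, S. (2002). On the mathematical foundations of learning. \emph{Bulletin of the American Mathematical Society}, 39:1--49.

\bibitem[Devroye et~al.(1996)]{devroye1996}
Devroye, L., Gy\"orfi, L., and Lugosi, G. (1996). \emph{A Probabilistic Theory of Pattern Recognition}. Springer.

\bibitem[Hazan et~al.(2007)]{hazan2007}
Hazan, E., Agarwal, A., and Kale, S. (2007). Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 69:169--192.

\bibitem[Hoeffding(1963)]{hoeffding1963}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30.

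\bibitem[Lee et~al.(2024)]{lee2024}
Lee, J., Yun, S.-Y., and Jun, K.-S. (2024). A unified confidence sequence for generalized linear models, with applications to bandits. In \emph{Advances in Neural Information Processing Systems}. arXiv:2407.13977.

\bibitem[Li et~al.(2017)]{li2017}
Li, D., Mukhopadhyay, M., and Dunson, D.~B. (2017). Efficient manifold and subspace approximations with spherelets. arXiv:1706.08263.

\bibitem[Luo et~al.(2022)]{luo2022}
Luo, H., Purvis, J.~E., and Li, D. (2022). Spherical rotation dimension reduction with geometric loss functions. arXiv:2204.10975.

\bibitem[Maurer(2016)]{maurer2016}
Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. arXiv:1605.00251.

\bibitem[Melikechi and Dunson(2023)]{melikechi2023}
Melikechi, O. and Dunson, D.~B. (2023). Ellipsoid fitting with the Cayley transform. arXiv:2304.10630.

\bibitem[Paul et~al.(2020)]{paul2020}
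Paul, D., Chakraborty, S., Li, D., and Dunson, D. (2020). Principal Ellipsoid Analysis (PEA): Efficient non-linear dimension reduction \& clustering. arXiv:2008.07110.

\bibitem[Paul et~al.(2021)]{paul2021}
Paul, D., Chakraborty, S., Das, S., and Xu, J. (2021). Uniform concentration bounds toward a unified framework for robust clustering. In \emph{Advances in Neural Information Processing Systems}. arXiv:2110.14148.

\bibitem[Pollard(1981)]{pollard1981}
Pollard, D. (1981). Strong consistency of $k$-means clustering. \emph{The Annals of Statistics}, 9:135--140.

\bibitem[Shalev-Shwartz et~al.(2009)]{shalev2009}
Shalev-Shwartz, S., Shamir, O., Srebro, N., and Sridharan, K. (2009). Stochastic convex optimization. In \emph{Conference on Learning Theory}.

\bibitem[Telgarsky and Dasgupta(2013)]{telgarsky2013}
Telgarsky, M. and Dasgupta, S. (2013). Moment-based uniform deviation bounds for $k$-means and friends. arXiv:1311.1903.

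\bibitem[Vapnik and Chervonenkis(1971)]{vc1971}
Vapnik, V.~N. and Chervonenkis, A.~Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory of Probability and its Applications}, 16:264--280.
\end{thebibliography}

\appendix
\section{Proof of Theorem \ref{loc}}\label{appA}
We project a distant center onto a ball, a familiar step in center-based clustering \citep[see, e.g.,][]{paul2021}.
\begin{proof}
Put $\rho=M+1/\lambda$, and let $\bw\in\cC$ and $\|\bmu\|_2>\rho$. Let $\bmu'$ be the point of $B(\rho)$ nearest to $\bmu$ in the inner product norm $\|\by\|_{\bw}=\|\bw\circ\by\|_2$, and let $\bx\in B(M)$. The point $\bmu'$ lies on the boundary of $B(\rho)$, so $\|\bx-\bmu'\|_{\bw}\ge\lambda(\rho-M)=1$. Projection onto a convex set containing $\bx$ satisfies
\[
\|\bx-\bmu\|_{\bw}^2\ge\|\bx-\bmu'\|_{\bw}^2+\|\bmu'-\bmu\|_{\bw}^2 .
\]
Thus $1\le\|\bx-\bmu'\|_{\bw}<\|\bx-\bmu\|_{\bw}$, and
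\begin{equation}\label{proj}
\phi_{(\bmu',\bw)}(\bx)<\phi_{(\bmu,\bw)}(\bx)\qquad\text{for every }\bx\in B(M).
\end{equation}
Integrating against $Q$ shows that every parameter outside $B(\rho)\times\cC$ has strictly larger risk than some parameter inside. On this compact set the risk is continuous and attains its minimum.
\end{proof}

\section{Theoretical Properties of PEA Clustering}\label{appB}
\begin{proof}[Proof of Theorem \ref{cl}]
The set $\Theta^k\subset\Real^{2pk}$ is compact and convex, and $0\le\psi_{\bxi}\le D$ on $B(M)$ for $\bxi\in\Theta^k$. If each of $k$ numbers changes by at most $12\delta D$, so does their minimum. Hence \eqref{osc} holds for $\psi$ on $(1-\delta)\bxi+\delta\Theta^k$. Step 2 of the proof of Theorem \ref{main} now gives \eqref{sharp} with exponent $2pk$, and the three cases of Step 3 give \eqref{cl1}.

By \eqref{proj}, projecting the centers that lie outside $B(M+K)$ cannot increase $\psi_{\bxi}$ on $B(M)$. So both risks attain their global minima in the compact set $\Theta^k$. As \eqref{cl2} involves $\bxi_0$ only through its risk, we may take $\bxi_0\in\Theta^k$ when proving it.

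An arbitrary sample minimizer $\bxi_n$ need not lie in $\Theta^k$, because an ellipsoid that serves no data point can be far away. Call a component of $\bxi_n$ \emph{used} if it attains the minimum defining $\psi_{\bxi_n}(\bX_i)$ for some $i\le n$. Every used component lies in $\Theta$: otherwise \eqref{proj} would lower the loss at that $\bX_i$ and raise it at no other. Replace each unused component by a copy of a used one. The resulting list $\tilde{\bxi}_n\in\Theta^k$ has the same empirical risk as $\bxi_n$, and $\psi_{\tilde{\bxi}_n}\ge\psi_{\bxi_n}$ everywhere. As in \eqref{erm},
\[
0\le\Psi(\bxi_n,\sP)-\Psi(\bxi_0,\sP)\le\Psi(\tilde{\bxi}_n,\sP)-\Psi(\bxi_0,\sP)\le2\sup_{\bxi\in\Theta^k}|\Psi(\bxi,\Pn)-\Psi(\bxi,\sP)|.
\]
So \eqref{cl2} follows from \eqref{cl1} with $\epsilon/2$. Finally, \eqref{cl1} is summable in $n$, so the excess risk tends to zero almost surely by the Borel-Cantelli lemma. Under B2 this forces $\operatorname{dist}(\bxi_n,\bxi_0)\to0$.
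\end{proof}

\end{document}
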